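# How far the linear criterion for spin glass order extends in models with two scale interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A composite spin model combines strong sparse couplings with weak dense couplings of Sherrington-Kirkpatrick (SK) type. Linear stability analysis predicts a continuous spin glass transition at $\beta^2J^2\chi=1$, where $J$ is the dense coupling strength and $\chi$ is the spin glass susceptibility of the sparse part alone. We determine how far this prediction extends beyond random sparse graphs, for dense couplings of mean zero and no external field. It is exact for every unfrustrated sparse part with bounded linear susceptibility. With frustration it can fail by an arbitrary factor. Among sparse parts with components of at most $n$ spins, the smallest critical value of $\beta^2J^2\chi$ is $(4+o(1))\log n/n$. The extremal examples use only pair couplings, and their transition is discontinuous. Finally, every probability distribution on $[0,1]$ is approximated by the law of the absolute overlap in some composite model with sparse connectivity at most 14, $\chi\le6$ and $\beta J$ arbitrarily small.

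## I. Introduction

Raymond and Saad [1] used the replica method to study Ising spins coupled both by a sparse random graph and by a dense SK interaction. For Poissonian connectivity $C$ they located the spin glass instability at $\beta^2J^2+T_2=1$, where $T_2$ is $C$ times the mean of $\tanh^2(\beta J^S)$ over sparse couplings. They argued that no discontinuous transition comes first, and that an auxiliary SK model describes the emerging phase, including its replica symmetry breaking. For regular connectivity the required concavity was assumed. In both ensembles the instability condition can be rewritten as

$$\beta^2J^2\chi=1, \tag{1}$$

with $\chi$ the spin glass susceptibility of the sparse part, computed on a tree. In the Poissonian case $\chi=1/(1-T_2)$.

In this form the criterion makes sense for any sparse sub-structure. Some of the applications proposed in [1] involve engineered short range couplings together with accidental long range ones, and an engineered structure need not resemble a random graph. This paper asks when (1) remains exact, how wrong it can be, and what can replace the SK behavior.

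The paramagnetic region is rigorously understood in the SK model [2], and has been analyzed in the Viana-Bray model [3]. For the SK model with short range ferromagnetic couplings, a high temperature region was treated in [4]. Theorem 1 gives the exact boundary on any unfrustrated graph with bounded linear susceptibility, including the ferromagnet on $\mathbb Z^d$ at every temperature above its Curie point.

Discontinuous glass transitions with pair interactions are familiar from the Potts glass [5], and from random orthogonal and locked occupation models [6]. Thresholds of order $\log n/n$ times the linear one occur in Potts-type inference with $n$ labels [7]. Theorems 2 and 3 show that sparse Ising pair couplings can impose this behavior on the ordinary SK interaction, and that it is the worst possible behavior, including the leading constant.

General overlap distributions occur in generalized random energy models [8], and any finite number of symmetry breaking steps occurs in mixed $p$-spin models [9]. Those constructions design the covariance of the disorder. In Theorem 4 the disorder is always that of the SK model, and deterministic pair couplings of bounded degree select the overlap distribution to any given accuracy. Our examples contain frustrated loops of bounded length, so they do not contradict the predictions of [1] for random graphs.

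Section II defines the models and the clusters used in the examples. Section III gives a criterion for the paramagnetic phase. Section IV treats the high temperature transition, and Section V the overlap distribution in the glass phase. Two supporting proofs are in the appendices.

## II. Composite models

The Hamiltonian on $\sigma\in\{\pm1\}^N$ is

$$\mathcal H(\sigma)=-\sum_{i<j}\big(J^D_{ij}+J^S_{ij}\big)\sigma_i\sigma_j .$$

### A. Dense (SK) sub-structure

The $J^D_{ij}$ are independent centered Gaussians of variance $J^2/N$. Put $\lambda=\beta^2J^2$. Up to a term independent of $\sigma$, their contribution to $-\beta\mathcal H$ is

$$W(\sigma)=\sqrt{\frac{\lambda}{2N}}\sum_{i,j}g_{ij}\sigma_i\sigma_j,\qquad \mathbb E\,W(\sigma)W(\sigma')=\frac{\lambda N}{2}R^2 .$$

Here the $g_{ij}$ are independent standard Gaussians and $R=R(\sigma,\sigma')=\sigma\cdot\sigma'/N$.

### B. Sparse sub-structure

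A sparse sub-structure is a deterministic sequence of coupling matrices $J^S$, with $N\to\infty$. Let $\mu$ be the Gibbs measure of $J^S$ alone, and set

$$\Gamma_{ij}=\mu(\sigma_i\sigma_j),\qquad \chi_N=\frac1N\sum_{i,j}\Gamma_{ij}^2 .$$

The operator norm $\|\Gamma\|$ is the largest linear susceptibility, and $1\le\chi_N\le\|\Gamma\|$. Whenever we write $\chi$, we assume that $\chi_N\to\chi$.

We vary $\lambda$ at fixed $\mu$, which means varying $J$ at fixed temperature. Brackets $\langle\cdot\rangle$ denote averages over independent replicas from the full Gibbs measure. The symbols $\mathbb E$ and $\mathbb P$ include both the disorder and the replicas. Define

$$Z=\mu\big(e^{W-\lambda N/4}\big),\qquad \Delta_N(\lambda)=-\frac1N\mathbb E\log Z .$$

Thus $\Delta_N$ is the error of the paramagnetic (annealed) free energy. Gaussian integration by parts gives

$$\Delta_N(0)=0,\qquad \Delta_N'(\lambda)=\tfrac14\mathbb E R^2\in[0,\tfrac14]. \tag{2}$$

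The transition point is $\lambda_c=\sup\{\lambda:\Delta_N(\lambda)\to0\}$. By (2), $\Delta_N(\lambda_c)\to0$ as well. We call the transition *continuous* if for each $\delta>0$ there is $\eta>0$ such that $\mathbb P(|R|\ge\delta)\to0$ for all $\lambda\in[\lambda_c,\lambda_c+\eta]$.

### C. Representative clusters

The examples are disjoint unions of clusters. A cluster has $n$ spins and weight $e^{-\kappa U}$, where $U\ge0$ is a quadratic form, and hence a pair interaction plus a constant. Its ground states form the set $\mathcal G=\{U=0\}$. As $\kappa\to\infty$ its Gibbs measure tends to the uniform measure on $\mathcal G$. In the spirit of Sourlas [10], we take $\mathcal G$ to be an error-correcting code.

**Gray clusters.** Take spins $x_0,\dots,x_{L-1}$, with $L\ge4$. For $1\le i<L$, give the bond $(i-1,i)$ the color $\nu(i)$, the exponent of 2 in $i$. There are $p=\lceil\log_2L\rceil$ colors, and the next bond of the same color is $i'=i+2^{\nu(i)+1}$. Whenever $i'<L$, add a spin $a_i$. Put

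$$U=\sum_{i:\,i'<L}\big(x_{i-1}+x_i+x_{i'-1}-x_{i'}-2a_i\big)^2 .$$

The size is $n=2L-1-p$, which grows by 1 or 2 when $L$ grows by 1.

**Lemma 1.** *A Gray cluster has maximum degree at most 14, and $n\le|\mathcal G|\le4n$. The uniform measure on $\mathcal G$ has $\|\Gamma\|\le5$. For every $\sigma\in\{\pm1\}^n$ and $\delta>0$, at most $20/\delta^2$ ground states $\sigma'$ satisfy $|\sigma\cdot\sigma'|>\delta n$.*

*Proof.* Each $x_j$ appears in at most four terms, each containing one of $x_{j\pm1}$ and three further spins. Each $a_i$ has four neighbors. This bounds the degree.

A term vanishes exactly when $x_{i-1}x_i=x_{i'-1}x_{i'}$ and $a_i$ is half the signed sum of these four spins. A ground state is therefore specified by $x_0$ and one free bond sign per color. So $|\mathcal G|=2^{p+1}\in[n,4n]$.

Every interval of positive integers has a unique element of largest color. Hence for $j\ne l$ the product $x_jx_l$ contains some free sign exactly once, and the $x_j$ are uncorrelated. On $\mathcal G$ we have $a=Bx/2$, where $B$ has at most four nonzero entries, all $\pm1$, in each row and column. It follows that $\|\Gamma\|=\|I+B^TB/4\|\le5$.

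Finally, $\sum_{\sigma'\in\mathcal G}(\sigma\cdot\sigma'/n)^2=|\mathcal G|\,\sigma^T\Gamma\sigma/n^2\le20$. ∎

**Hadamard clusters.** If the degree may grow with $n$, the value of $\chi$ can be made almost that of free spins. The following lemma is proved in Appendix B.

**Lemma 2.** *For all large $n$ there is a cluster of $n$ spins with $2\le|\mathcal G|\le2n$, for which the uniform measure on $\mathcal G$ has $\operatorname{tr}\Gamma^2/n=1+o(1)$.*

The *Gray model* and the *Hadamard model* consist of $N/n$ copies of the corresponding cluster, with $\kappa\ge\kappa_0(n)$. We choose $\kappa_0(n)$ so large that a cluster has entropy at most $\log(4n)+1$, and that $\chi\le6$ in the Gray model and $\chi=1+o(1)$ in the Hadamard model.

## III. Planting method

Draw $\tau$ from $\mu$ and observe $y=\sqrt\gamma\,\tau+\xi$, where $\xi$ is a standard Gaussian vector. Let $N\psi_N(\gamma)$ be the relative entropy of the law of $y$ with respect to that of $\xi$. The standard identities for this channel [11] are

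$$\psi_N=\frac\gamma2-\frac{I(\tau;y)}N,\qquad 
\psi_N'=\frac{\mathbb E\,\|\mathbb E[\tau|y]\|^2}{2N},\qquad 
\psi_N''=\frac1{2N}\sum_{i,j}\mathbb E\operatorname{Cov}(\tau_i,\tau_j|y)^2, \tag{3}$$

where $I$ is mutual information. Since $\mu$ is symmetric, $\psi_N(0)=\psi_N'(0)=0$. Define

$$\Phi_N(q)=\psi_N(\lambda q)-\frac{\lambda q^2}4,\qquad 0\le q\le1 .$$

We say that $\mu$ *concentrates* if there is a constant $K$, independent of $N$, such that

$$\mu\big(e^{f-\mu(f)}\big)\le e^{Kh^2N} \tag{4}$$

whenever flipping one spin changes $f$ by at most $2h$. If all components have at most $n$ spins, the bounded differences inequality gives (4) with $K=n/2$.

**Proposition.** *Suppose that $\mu$ concentrates.*

*(a) $\Delta_N(\lambda)\to0$ if and only if $\limsup_N\max_q\Phi_N(q)\le0$.*

*(b) Let $A\subset[0,1]$, and suppose that $\limsup_N\sup_{q\in A}\Phi_N(q)<0$ at $\lambda=\lambda_c$. Then there is $\eta>0$ such that $\mathbb P(|R|\in A)\to0$ for all $\lambda\in[\lambda_c,\lambda_c+\eta]$.*

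This adapts known arguments: the two interpolation bounds for spiked matrices [12, 13], and the transfer between planted and unplanted models [14]. Because our $\mu$ need not be a product measure, a proof is given in Appendix A.

If $\mu$ has entropy at most $sN$, then (3) gives $\Phi_N(1)\ge\lambda/4-s$. Part (a) therefore yields the entropy bound

$$\lambda_c\le4s. \tag{5}$$

## IV. Exact high temperature formulation

### A. Unfrustrated sub-structures

Call $J^S$ *unfrustrated* if there are signs $s_i$ with $s_is_jJ^S_{ij}\ge0$ for all $i,j$. This covers ferromagnets, anti-ferromagnets on bipartite graphs, and arbitrary couplings on forests.

**Theorem 1.** *If the sparse sub-structure is unfrustrated and $\sup_N\|\Gamma\|<\infty$, then $\lambda_c\chi=1$ and the transition is continuous.*

*Proof.* The change of variables $\sigma_i\to s_i\sigma_i$ preserves the law of $W$, so we may assume $J^S\ge0$. A finite ferromagnet in arbitrary real external fields satisfies

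$$0\le\operatorname{Cov}(\sigma_i,\sigma_j)\le\Gamma_{ij}, \tag{6}$$

where $\Gamma$ is taken at zero field. The lower bound is the FKG inequality. The upper bound is due to Ding, Song and Sun [15].

We first verify (4), using a device of Newman [16]. Let $M=\sum_i\sigma_i$. By (6), the second derivative of $\log\mu(e^{tM})$ is at most $N\|\Gamma\|$, so $\mu(e^{tM})\le e^{t^2N\|\Gamma\|/2}$. For a centered $f$ as in (4), both functions $f_\pm=(hM\pm f)/2$ are centered and increasing. The Jensen and FKG inequalities give, for every real $t$,

$$\mu(e^{tf_\pm})\le\mu(e^{tf_+})\,\mu(e^{tf_-})\le\mu(e^{thM}).$$

Since $f=f_+-f_-$, Cauchy-Schwarz gives (4) with $K=2\sup_N\|\Gamma\|$.

The law of $\tau$ given $y$ is the same ferromagnet in the fields $\sqrt\gamma\,y_i$. So (6) bounds the off-diagonal terms of $\psi_N''$. On the diagonal, linear estimation of $\tau_i$ from $y_i$ gives

$$\mathbb E\operatorname{Var}(\tau_i|y)^2\le\mathbb E\operatorname{Var}(\tau_i|y)\le\frac1{1+\gamma}.$$

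For $\gamma\le1$ we conclude that $2\psi_N''\le\chi_N-\gamma/2$. Integrating twice, at $\lambda=1/\chi\le1$ we obtain

$$\Phi_N(q)\le-\lambda^3q^3/24+o(1), \tag{7}$$

uniformly in $q$. Hence $\lambda_c\ge1/\chi$.

Conversely, a Gaussian vector maximizes entropy at given covariance, so $I(\tau;y)\le\frac12\log\det(I+\gamma\Gamma)$. Using $\log(1+x)\le x-x^2/2+x^3/3$ gives

$$\psi_N(\gamma)\ge\chi_N\gamma^2/4-\|\Gamma\|\chi_N\gamma^3/6 .$$

If $\lambda\chi>1$, then $\liminf_N\Phi_N(q)>0$ for small $q>0$. Thus $\lambda_c=1/\chi$. Continuity follows from (7) and part (b) of the Proposition with $A=[\delta,1]$. ∎

For the nearest neighbor ferromagnet on boxes of $\mathbb Z^d$ with free boundary, $\|\Gamma\|$ is bounded at every temperature above the Curie point [17]. The spin glass boundary there is exactly $\beta^2J^2\sum_x\mu(\sigma_0\sigma_x)^2=1$, with correlations taken in the infinite pure ferromagnet.

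### B. The largest possible error of the criterion

**Theorem 2.** *As $n\to\infty$, the infimum of $\lambda_c\chi$ over all sparse sub-structures with components of at most $n$ spins is*

$$(4+o(1))\frac{\log n}{n}.$$

*The Hadamard model has $\lambda_c=(4+o(1))\log n/n$ and $\chi=1+o(1)$. The Gray model has the same asymptotic $\lambda_c$, with $\chi\le6$ and degree at most 14.*

The lower bound rests on an estimate for one cluster. Its proof conditions on the noise along the signal, an idea also used in [18].

**Lemma 3.** *Let $X,X'$ be independent copies of a symmetric random unit vector. Put $r=X\cdot X'$ and $\mathbb Er^2=e^{-\ell}$. Let $D(t)$ be the relative entropy of $\sqrt t\,X+\xi$ with respect to $\xi$. Then $D(t)\le t^2/2$, and if $\ell>0$,*

$$D(t)\le\frac{20\,t^2}{\ell^{3/2}}+\frac{(t-2\ell)_+}{2}\le\frac{t^2}{16\ell}\Big(1+\frac{320}{\sqrt\ell}\Big). \tag{8}$$

*Proof.* By definition,

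$$D(t)=\mathbb E\log\mathbb E_{X'}\exp\big(tr+\sqrt t\,\xi\cdot X'-t/2\big).$$

Jensen's inequality gives $D(t)\le\log\mathbb E\cosh(tr)\le t^2/2$. For $t\le\ell/2$ it also gives

$$D(t)\le e^{-\ell}(\cosh t-1)\le t^2e^{-\ell/2}/2\le20\,t^2\ell^{-3/2}.$$

Next, apply Jensen's inequality to the component of $\xi$ orthogonal to $X$. The exponent becomes $t(r-r^2/2)+\sqrt t\,r\,\xi\cdot X$. Since $|r|\le1$ and $\mathbb E|\xi\cdot X|\le1$,

$$D(t)\le\sqrt t+\log\mathbb E\,e^{t(r-r^2/2)}.$$

Now $r-r^2/2\le1/2$, and the event $|r|>\ell^{-1/2}$ has probability at most $\ell e^{-\ell}$. Therefore

$$D(2\ell)\le\sqrt{2\ell}+\log\big(e^{2\sqrt\ell}+\ell\big)\le5\sqrt\ell .$$

As in (3), $0\le D'\le1/2$, so $D(t)\le5\sqrt\ell+(t-2\ell)_+/2$ for all $t$. This gives the first inequality of (8) for $t\ge\ell/2$. The second follows from $(t-4\ell)^2\ge0$. ∎

*Proof of Theorem 2.* Apply Lemma 3 to each component $b$, of size $n_b$, taking for $X$ its spin vector divided by $\sqrt{n_b}$. Write $\theta_b=\mathbb Er^2$, so that $\theta_b\ge1/n_b\ge1/n$. Then

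$$N\psi_N(\gamma)=\sum_bD_b(n_b\gamma),\qquad N\chi_N=\sum_bn_b^2\theta_b .$$

If $\theta_b\le n^{-1/2}$ and $n$ is large, then $\ell\ge\frac12\log n$ and $\theta_b\ell\ge\log n/n$. In that case (8) gives

$$D_b(t)\le(1+o(1))\frac{n}{16\log n}\,\theta_bt^2 .$$

If $\theta_b>n^{-1/2}$, the same bound follows from $D_b(t)\le t^2/2$. Summing over components,

$$\Phi_N(q)\le\frac{\lambda q^2}{4}\Big[(1+o(1))\frac{n\lambda\chi_N}{4\log n}-1\Big],$$

where the $o(1)$ depends only on $n$. Part (a) of the Proposition gives the lower bound on $\lambda_c\chi$.

In both example models, $\psi_N(\gamma)=D(n\gamma)/n$ and $\ell=\log(n/\chi)=\log n+O(1)$. So (8) gives $\lambda_c\ge(4-o(1))\log n/n$. The entropy bound (5) gives $\lambda_c\le4(\log(4n)+1)/n$. ∎

The same asymptotic transition point is met on cooling at fixed couplings, provided the sparse couplings are strong enough relative to $J$. Indeed, the bound $D(t)\le t^2/2$ keeps the model paramagnetic for $\lambda\le1/(2n)$ whatever $\kappa$ is, and beyond that point $\kappa\ge\kappa_0(n)$.

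### C. Discontinuous transitions

**Theorem 3.** *Fix $0<\varepsilon<1/2$, and take the Gray or Hadamard model with $n$ sufficiently large.*

*(i) For each $\delta>0$ there is $\eta>0$ such that $\mathbb P(\delta\le|R|\le1-\varepsilon)\to0$ for all $\lambda\in[\lambda_c,\lambda_c+\eta]$.*

*(ii) There are values $\lambda>\lambda_c$, arbitrarily close to $\lambda_c$, at which $\limsup_N\mathbb P(|R|>1-\varepsilon)>0$.*

*(iii) For $\lambda\ge\lambda_c$, $\limsup_N\mathbb ER^2\le1-\sqrt{\lambda_c/\lambda}$.*

Thus order appears at an overlap close to one, with a weight that vanishes at the transition. This is the signature of a random first order transition.

*Proof.* (i) At $\lambda_c$ we have $n\lambda_c=(4+o(1))\ell$. The first inequality of (8) then gives, uniformly for $0<q\le1-\varepsilon$,

$$\frac{n\Phi_N(q)}{\ell q^2}\le\frac{(2q-1)_+}{q^2}-1+o(1)\le-\varepsilon^2+o(1)$$

as $n\to\infty$. Apply part (b) of the Proposition.

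(ii) Fix $n$ so large that (i) holds and $\lambda_c\chi<1$, and choose $\lambda_1\in(\lambda_c,1/\chi)$. Under $\mu\otimes\mu$, the variable $NR$ is a sum of independent centered variables bounded by $n$, with total variance $N\chi$. By Bernstein's inequality there are $c,\delta>0$ such that

$$\mathbb E\big[Z^2\langle\mathbf 1_{R=q}\rangle\big]=e^{\lambda Nq^2/2}\,(\mu\otimes\mu)(R=q)\le2e^{-cNq^2}$$

for $|q|\le\delta$ and $\lambda\le\lambda_1$.

For any $t>0$, Gaussian concentration gives $Z\ge e^{-N(\Delta_N+t)}$ with probability tending to one. Hence the overlaps with $|q|\le\delta$ and $cq^2>2\Delta_N+3t$ have vanishing total probability. By (2), uniformly for $\lambda\le\lambda_1$,

$$4\Delta_N'\le\frac2c\Delta_N+\mathbb P(|R|>\delta)+o(1).$$

Suppose that $\mathbb P(|R|>\delta)\to0$ throughout some interval $(\lambda_c,\lambda_c+\eta)$ below $\lambda_1$. Gronwall's inequality and dominated convergence then give $\Delta_N(\lambda_c+\eta)\to0$, contradicting the definition of $\lambda_c$. Together with (i), this proves (ii).

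(iii) The function $\lambda/4-\Delta_N$ is convex in $\sqrt\lambda$, with derivative $\frac12\sqrt\lambda\,(1-\mathbb ER^2)$. It converges to $\lambda/4$ on $[0,\lambda_c]$. Its derivative at $\lambda\ge\lambda_c$ is therefore at least $\frac12\sqrt{\lambda_c}-o(1)$. ∎

## V. Low temperature behavior

Mixing clusters of different sizes removes every restriction on the overlap distribution, up to approximation. Distances between probability measures are taken in any metric for weak convergence on $[0,1]$.

**Theorem 4.** *Let $\zeta$ be a probability measure on $[0,1]$ and let $\varepsilon>0$. For every sufficiently small $\lambda>0$ there is a sparse sub-structure such that:*

- *its degree is at most 14, and its component sizes and couplings are bounded independently of $N$;*
- *$\chi_N\le\|\Gamma\|\le6$;*
- *for all large $N$, the law of $|R|$ under $\mathbb P$ is within $\varepsilon$ of $\zeta$.*

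The clusters are arranged in a sequence, and their sizes are tuned so that optimizing them one after another nearly attains the free energy. Such greedy optimization is familiar from the continuous random energy model [8, 19]. We show that two replicas then essentially agree, up to a global sign, on an initial part of the sequence and are nearly orthogonal afterwards. Integration by parts identifies the law of the length of that part.

### A. Construction

After mixing $\zeta$ with a small atom at zero, we may assume that $m(u)=\zeta([0,u])$ satisfies $m(0)>0$. Then $w=1/m$ is bounded, nonincreasing and at least 1. Put

$$z=\sqrt{2\log(1/\lambda)},\qquad \kappa=\lambda^{-3}.$$

Leave the first spin without sparse couplings, and place Gray clusters $b=1,\dots,B$ consecutively. If $u_bN$ spins precede cluster $b$, write $w_b=w(u_b)$ and choose its size $n_b$ within 2 of

$$\frac{z^2w_b^2}{\lambda\max(u_b,1/z)} .$$

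Stop when the next cluster does not fit. The remaining spins, whose number is bounded in $N$, also have no sparse couplings.

Throughout this section, asymptotic notation refers to $N\to\infty$ followed by $\lambda\to0$. Constants may depend on $\zeta$. We have

$$z^2/\lambda-2\le n_b=O(z^3/\lambda),\qquad B=O(\lambda N/z^2),\qquad \log|\mathcal G_b|=z^2/2+O(\log z).$$

Call a cluster *excited* if it is not in a ground state. An excited cluster has $U\ge4$, so its $\mu$-probability is at most $2^{n_b}e^{-4\kappa}$. Lemma 1 therefore gives $\|\Gamma\|\le6$ for small $\lambda$.

Write the part of $W$ that couples cluster $b$ to earlier spins as $v_bY_b(\sigma)$, where $v_b^2=\lambda n_bu_b$. For fixed $\sigma$ the $Y_b$ are standard Gaussians, built from disjoint sets of couplings. The rest of $W$ has variance bounded in $N$. Its expected maximum absolute value is thus of order $\sqrt N$ at fixed $\lambda$, which is negligible.

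If $u_b\ge1/z$, then $v_b^2=w_b^2z^2+O(\lambda)$. There are $O(\lambda N/z^3)$ other clusters, and they have $v_b=O(z)$. Hence

$$\sum_b(v_b-w_bz)^2=o(\lambda N). \tag{9}$$

We use the following inequality twice. Let $\omega$ be a finite-valued random variable with conditional law $G(\omega|g)$ and conditional entropy $S(\omega|g)$. Let $\pi$ be a fixed measure of mass at most one, and suppose $\mathbb E_g\,e^{f(g,\omega)}\le1$ for each fixed $\omega$. Jensen's inequality applied to $\pi e^f/G$ gives

$$\mathbb Ef+S(\omega|g)\le\mathbb E\log\frac1{\pi(\omega)}. \tag{10}$$

### B. One replica

Let $\sigma$ be a Gibbs sample, and let $U$ now denote the sum over all clusters. The Gibbs identity reads

$$\mathbb E\log\sum_\sigma e^{W-\kappa U}=\mathbb EW(\sigma)-\kappa\,\mathbb EU(\sigma)+S(\sigma|g). \tag{11}$$

The left side is nonnegative, $\mathbb EW(\sigma)\le\lambda N/2$, and $S(\sigma|g)\le N\log2$. So the expected number of excited clusters is $O(N/\kappa)$, and their expected total size is $o(\lambda N)$.

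Let $S_b\ge0$ be the conditional entropy of cluster $b$, given $g$ and the earlier spins.

*Lower bound.* By Lemma 1, $\mathcal G_b$ contains at least $|\mathcal G_b|/(20z^2)$ states whose pairwise overlaps are at most $1/z$ in absolute value. Fix the first spin, and choose ground states successively so as to maximize each $Y_b$. The couplings in $Y_b$ are independent of the earlier choices. The Sudakov-Fernique comparison with independent Gaussians shows that each step has expected maximum at least $(1-o(1))z$. Keeping only this configuration on the left of (11), and using the chain rule for entropy, gives

$$\sum_b\big[v_b\,\mathbb E(Y_b-z)+S_b\big]\ge-o(\lambda N), \tag{12}$$

where $Y_b=Y_b(\sigma)$ is evaluated at the Gibbs sample.

*Upper bound.* Let $\pi_b$ be the equal mixture of the uniform measures on $\mathcal G_b$ and on $\{\pm1\}^{n_b}$. Then

$$-\log\pi_b\le z^2/2+O(\log z)+n_b\mathbf 1_{\text{excited}}.$$

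Apply (10) to the spins up to the end of cluster $j$. Take for $\pi$ the product of the $\pi_b$, with the uniform measure on uncoupled spins, and take

$$f=\sum_{b\le j}\Big[zY_b+\tfrac14(Y_b-z)^2-\tfrac12z^2-\tfrac12\log2\Big].$$

A Gaussian integral shows that $\mathbb E_ge^f=1$. Uniformly in $j$, we obtain

$$\sum_{b\le j}\Big[z\,\mathbb E(Y_b-z)+\tfrac14\mathbb E(Y_b-z)^2+S_b\Big]\le o(\lambda N).$$

Multiply by $w_j-w_{j+1}\ge0$, with $w_{B+1}=0$, and sum over $j$. Since $w_b\ge1$,

$$\sum_b\Big[w_bz\,\mathbb E(Y_b-z)+\tfrac14\mathbb E(Y_b-z)^2+S_b\Big]\le o(\lambda N).$$

Now subtract (12). Bound the cross term by $|xy|\le2x^2+y^2/8$, with $x=v_b-w_bz$ and $y=Y_b-z$, and use (9). The result is

$$\sum_b\mathbb E(Y_b-z)^2=o(\lambda N). \tag{13}$$

### C. Two replicas

For two replicas $\sigma,\sigma'$, let $r_b\in[-1,1]$ be their overlap within cluster $b$. Identify spin $i$ with the interval $((i-1)/N,i/N]$. Let $r(u)$ equal $r_b$ on cluster $b$, and $\sigma_i\sigma_i'$ on an uncoupled spin. Put $Q(u)=\int_0^ur$, so that $Q(1)=R$. For fixed configurations, the covariance of $Y_b(\sigma)$ and $Y_b(\sigma')$ is

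$$\rho_b=r_b\,Q(u_b)/u_b,\qquad |\rho_b|\le|r_b| .$$

Set $\alpha_b=\mathbf 1\{|r_b|>1/z\}$ and $c_b=z(1-\alpha_b/2)$. Apply (10) to the pair $(\sigma,\sigma')$, dropping the entropy term, with

$$f=\sum_b\Big[c_b\big(Y_b(\sigma)+Y_b(\sigma')\big)-c_b^2(1+\rho_b)\Big].$$

To define $\pi$, draw cluster $b$ of the first replica from $\pi_b$. For the second replica, give weight one half to $\pi_b$ and one half to the uniform measure on the ground states with $|r_b|>1/z$, if there are any. Lemma 1 allows at most $20z^2$ of these. Since excited clusters have expected total size $o(\lambda N)$,

$$\mathbb Ef\le z^2\sum_b\mathbb E(1-\alpha_b/2)+o(\lambda N).$$

By (13) and Cauchy-Schwarz, replacing every $Y_b$ by $z$ changes $\mathbb Ef$ by $o(\lambda N)$. After this replacement, the contribution of cluster $b$ to the left side minus the right side is

$$\begin{cases}z^2(1-\rho_b)/4,&\alpha_b=1,\\ -z^2\rho_b\ge-z,&\alpha_b=0.\end{cases}$$

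Hence $\sum_b\mathbb E\,\alpha_b(1-\rho_b)=o(\lambda N/z^2)$. We also have

$$0\le|r_b|-\rho_b\le\alpha_b(1-\rho_b)+2/z,\qquad n_bu_b/N=O\big(z^2/(\lambda N)\big).$$

It follows that $\sum_b(n_bu_b/N)\,\mathbb E(|r_b|-\rho_b)=o(1)$. This is a Riemann sum, and $\int_0^1rQ=R^2/2$. Therefore

$$\mathbb E\Psi=o(1),\qquad \Psi=\int_0^1u\,|r(u)|\,du-\frac{R^2}2 . \tag{14}$$

To interpret (14), put $A(q)=\int_0^q|r|$. Integration by parts gives

$$\Psi=\int_0^1\big[\min(q,A(1))-A(q)\big]\,dq+\frac{A(1)^2-R^2}{2}.$$

The integrand and the last term are both nonnegative. Moreover, $0\le A(q)-|Q(q)|\le A(1)-|R|\le\sqrt{2\Psi}$. Consequently

$$\mathbb E\int_0^1\Big||Q(q)|-\min(q,|R|)\Big|\,dq\le\mathbb E\big(\Psi+2\sqrt{2\Psi}\big)=o(1). \tag{15}$$

### D. The overlap distribution

Gaussian integration by parts gives $\mathbb EY_b=v_b(1-\mathbb E\rho_b)$. By (9) and (13),

$$\sum_b\big(\mathbb EY_b-m(u_b)v_b\big)^2=o(\lambda N).$$

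Since $\sum_bv_b^2\le\lambda N$, Cauchy-Schwarz yields

$$\sum_b\frac{n_bu_b}N\,\big|\mathbb E\rho_b-1+m(u_b)\big|=o(1).$$

Summing over the clusters with $u_b<q$ gives, uniformly in $q$,

$$\mathbb E\,Q(q)^2=\int_0^q2u\,(1-m(u))\,du+o(1). \tag{16}$$

Let $\zeta'$ be any limit point of the law of $|R|$, as $N\to\infty$ and then $\lambda\to0$. By (15), (16) and continuity in $q$,

$$\int_0^q2u\,\zeta'((u,1])\,du=\int\min(q,x)^2\,\zeta'(dx)=\int_0^q2u\,(1-m(u))\,du$$

for all $q\in[0,1]$. Differentiating shows that $\zeta'=\zeta$. Compactness of the set of probability measures on $[0,1]$ completes the proof of Theorem 4. ∎

## VI. Summary

For centered dense couplings in zero field, the linear criterion and the continuity of the transition hold for all unfrustrated sparse sub-structures with bounded linear susceptibility. They do not extend to all sub-structures of bounded degree. Frustrated components of $n$ spins can lower the critical value of $\beta^2J^2\chi$ by the factor $n/(4\log n)$, and asymptotically by no more. In the extremal examples the transition is discontinuous. Where the criterion predicts a paramagnet by an arbitrarily wide margin, any law of the absolute overlap can be approximated.

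The examples use strong, designed couplings. Theorem 4 controls the overlap law in the weak topology, and does not determine the exact number of symmetry breaking steps in a fixed model. We have not found the smallest frustrated cluster for which (1) fails.

## Appendix A: Proof of the Proposition

Let $\mathbb P^*$ be the law of $(g,\tau)$ with density $e^{W(\tau)-\lambda N/4}$ relative to the product of the Gaussian law and $\mu$. For any function $\varphi$,

$$\mathbb E^*\varphi(g,\tau)=\mathbb E\big[Z\langle\varphi(g,\sigma)\rangle\big]. \tag{A1}$$

Under $\mathbb P^*$, $\tau$ has law $\mu$ and $W(\sigma)=W^0(\sigma)+\lambda NR(\sigma,\tau)^2/2$. Here $W^0$ has the original law and is independent of $\tau$.

**Upper bound at fixed overlap.** For each of the $N+1$ possible overlaps $q$, define

$$Z_q(\tau)=\mu\big(\mathbf 1_{R(\cdot,\tau)=q}\,e^{W-\lambda N/4}\big).$$

By symmetry $Z_{-q}=Z_q$, so take $q\ge0$ and put $\gamma=\lambda q$. On the restricted set, interpolate with the energy $\sqrt t\,W^0(\sigma)+\sqrt{(1-t)\gamma}\;\xi\cdot\sigma$. The derivative in $t$ of the mean log partition function per spin is

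$$\frac\lambda4(1-q)^2-\frac\lambda4\mathbb E(R-q)^2\le\frac\lambda4(1-q)^2 .$$

Insert the identity $\gamma\,\sigma\cdot\tau=\lambda q^2N$, valid on that set, and then drop the restriction. This gives

$$\frac1N\mathbb E^*[\log Z_q\,|\,\tau]\le\frac1N\mathbb E_\xi\log\mu\big(e^{\gamma\sigma\cdot\tau+\sqrt\gamma\,\xi\cdot\sigma-\gamma N/2}\big)-\frac{\lambda q^2}4 .$$

The right side has mean $\Phi_N(q)$, and flipping one spin of $\tau$ changes it by at most $2\lambda/N$. Also, $\log Z_q$ is $\sqrt{\lambda N/2}$-Lipschitz in the Gaussian variables. By (4) and Gaussian concentration,

$$\mathbb P^*\big(\log Z_q\ge N(\Phi_N(|q|)+t)\big)\le2e^{-ct^2N},\qquad t>0. \tag{A2}$$

The constant $c>0$ depends only on $K$ and an upper bound for $\lambda$. The same two inequalities show that, under $\mathbb P^*$, $\log Z$ falls below its mean by $tN$ with probability at most $2e^{-ct^2N}$.

**Lower bound.** Observe both $\sqrt{t\lambda/(2N)}\,\tau\tau^T$ and $\sqrt{(1-t)\gamma}\,\tau$ in independent standard Gaussian noise. Let $Nk(t)$ be the relative entropy of these observations with respect to pure noise. Then $k(0)=\psi_N(\gamma)$ and $Nk(1)=\mathbb E^*\log Z$. The first derivative identity in (3), applied to each observation, gives

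$$k'(t)=\frac\lambda4\mathbb ER^2-\frac\gamma2\mathbb ER\ge-\frac{\gamma^2}{4\lambda},$$

where $R$ is the overlap of two posterior samples. Hence

$$\mathbb E^*\log Z\ge N\max_q\Phi_N(q). \tag{A3}$$

**Part (a).** Suppose $\limsup_N\max_q\Phi_N\le0$. By (A2), $\mathbb P^*(Z\le e^{tN})\to1$ for every $t>0$. By (A1), $\mathbb P^*(Z<1/2)\le1/2$. So for large $N$,

$$\mathbb P(Z\ge1/2)\ge e^{-tN}\,\mathbb P^*(1/2\le Z\le e^{tN})\ge e^{-tN}/4 .$$

Gaussian concentration of $\log Z$ under $\mathbb P$ forces $\limsup_N\Delta_N\le\sqrt{\lambda t}$. Let $t\to0$.

Conversely, suppose $\max_q\Phi_N\ge a>0$ along a subsequence. By (A3), $\mathbb P^*(Z\le e^{aN/2})\le2e^{-ca^2N/4}$. With $t=ca^2/8$, (A1) gives $\mathbb P(e^{-tN}\le Z\le e^{aN/2})\to0$. Markov's inequality gives $\mathbb P(Z>e^{aN/2})\to0$. Concentration then gives $\Delta_N\ge t-o(1)$ along the subsequence.

**Part (b).** We have $|\partial_\lambda\Phi_N|\le1/2$. So there is $a>0$ such that $\Phi_N\le-a$ on $A$, for all large $N$ and all $\lambda$ near $\lambda_c$. Put $t=\min(a/4,\,ca^2/8)$. If also $0\le\lambda-\lambda_c\le t$, then (2) and concentration give $\mathbb P(Z<e^{-tN})\to0$.

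Let $\mathcal B$ be the event that $Z_q(\tau)>e^{-aN/2}$ for some $q$ with $|q|\in A$. Given a first replica $\sigma$, the second has overlap $q$ with probability $Z_q(\sigma)/Z$. By (A1),

$$\mathbb P(|R|\in A)\le\mathbb P(Z<e^{-tN})+e^{tN}\,\mathbb P^*(\mathcal B)+(N+1)e^{tN-aN/2}.$$

By (A2), $\mathbb P^*(\mathcal B)\le2(N+1)e^{-ca^2N/4}$, so all three terms tend to zero. ∎

## Appendix B: Proof of Lemma 2

We construct a subspace $V\subset\mathbb R^n$ that contains few points of the cube, and take $U(\sigma)=\operatorname{dist}(\sigma,V)^2$. These are the projection couplings of associative memory [21]. The counting follows the approach of Odlyzko [20] for spans of random sign vectors. Here most coordinates are taken from a Hadamard matrix, in order to bring $\chi$ close to one.

By Paley's construction, a Hadamard matrix of order $p+1$ exists for every prime $p\equiv3\pmod4$. Consecutive such primes have ratio tending to one. We may therefore choose an order $k=(1-o(1))n$ such that

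$$d=n-k\ge6k/\log_2k .$$

Extend each row $H_a$ of the matrix by an independent uniform vector $e_a\in\{\pm1\}^d$. Let $V$ be the span of the $k$ vectors $(H_a,e_a)$.

A point of the cube in $V$ has the form $\sum_ac_a(H_a,e_a)$, with $c=Hx/k$ for some $x\in\{\pm1\}^k$. This leaves $2^k$ candidates for $c$, which do not depend on the $e_a$. Those with one nonzero entry give the $2k$ points $\pm(H_a,e_a)$.

Suppose that $c$ has $t\ge2$ nonzero entries. The last $d$ coordinates of the point are independent random signed sums. Each lies in $\{\pm1\}$ with probability at most $3/4$, because varying two relevant signs produces at least three distinct values. By the Erdős-Littlewood-Offord inequality, this probability is also at most $2\binom{t}{\lfloor t/2\rfloor}2^{-t}\le2/\sqrt t$.

The entries of $kc$ are integers in $[-k,k]$, so at most $(3k^2)^{\sqrt k}$ candidates have $t\le\sqrt k$. The expected number of unwanted points is therefore at most

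$$(3k^2)^{\sqrt k}(3/4)^d+2^k\big(2k^{-1/4}\big)^d\longrightarrow0 .$$

By Markov's inequality, $\sum_{a\ne b}(e_a\cdot e_b)^2\le2k^2d$ with probability at least $1/2$. For large $n$, some choice satisfies this bound and has no unwanted points. Then $|\mathcal G|=2k\le2n$. Since the rows $H_a$ are orthogonal,

$$1\le\frac{\operatorname{tr}\Gamma^2}{n}=\frac{kn^2+\sum_{a\ne b}(e_a\cdot e_b)^2}{nk^2}\le\frac nk+\frac{2d}n=1+o(1).$$

∎
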